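# Memorization Capacity under Observational Overfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

The memorization test of Song et al. (2019) shows a policy only the spurious, level-dependent part of its observation. We ask how many levels a linear policy can control in this test, for an LQR with $n$ states and $p$ spurious coordinates. Inverting the observations works for $p/n$ levels. We show that a single gain can nevertheless assign every closed-loop eigenvalue on $p-n+1$ levels. In high dimension this threshold is asymptotically sharp, and on $2p$ levels no gain brings the spectral radius appreciably below the least singular value of the open-loop matrix. Consequently, a plant that expands every direction by a fixed factor can be stabilized on $\Theta(p)$ levels, however weak the expansion. At polynomially bounded cost, its capacity is only $p/n$, up to logarithms.

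## 1 Introduction

An agent trained on finitely many levels may succeed by reading features that are useless on any other level. Song et al. (2019) call this *observational overfitting*. They model it with the *$(f,g)$-scheme*, in which the state $s$ is seen through a shared map $f(s)$ and a level-dependent map $g_\theta(s)$. To measure memorization they hide $f$, and with an LQR as the underlying task they find hard limits on the number of levels that various networks can fit.

To our knowledge, the location of such a limit has not been studied even for linear policies. Their discussion of the test is in terms of inverting all the observation maps at once, which for linear maps stops at $p/n$ levels. But a controller can drive the state to zero without ever recovering it.

We prove the following.

1. A linear policy that sees only $g_\theta$ can prescribe the closed-loop spectrum separately on each of $p-n+1$ levels.
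2. This ability ends at $(1+o(1))p$ levels. At $2p$ levels, for the scaled orthogonal dynamics of Song et al., the best spectral radius is asymptotically that of the zero policy.
3. For expanding dynamics, memorizing substantially more than $p/n$ levels forces a superpolynomial training cost.

Section 2 gives the background and the model. Section 3 states the theorems and explains the method. The Appendix contains the proofs.

## 2 Motivation and Related Work

Take the default dimensions $(n,p)=(100,1000)$ of Song et al. One matrix can invert the observations of 10 levels. Theorem 1 gives one matrix that sends every initial state exactly to zero, within 100 steps, on 901 levels.

### 2.1 What Does Counting Parameters Predict?

A gain has $np$ entries. Prescribing a level's feedback imposes $n^2$ equations, while prescribing its spectrum imposes only $n$. This suggests the two scales $p/n$ and $p$. However, the spectral equations need not have real solutions. Stability is moreover an open condition, so counting equations cannot rule it out. Capacity questions about inequalities go back to Cover (1965).

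The closest earlier work is on simultaneous pole assignment (Ghosh and Byrnes, 1983; Ghosh and Wang, 2002). The compensator bound of Ghosh and Wang, which we quote from memory and do not use, specializes to $p/2$ plants for a static gain with $n$ inputs. It concerns generic tuples of plants, whereas our levels share one arbitrary dynamics matrix. Our construction borrows the idea of linearizing at a degenerate high-gain compensator (Wang, 1996).

In the other direction, Byrnes and Anderson (1984) showed that the parameter count is necessary for generic stabilizability of a single plant. That notion includes arbitrarily unstable plants, so it does not settle the question at a fixed rate of expansion. VC bounds for stability (Vidyasagar and Blondel, 2001) become informative only when the number of levels exceeds the number $np$ of parameters. Theorem 2 works at $O(p)$ levels.

Recent work treats co-stabilization with controller memory (Zeng et al., 2026), generalization in multitask LQG (Toso et al., 2026), and extrapolation to unseen initial states (Razin et al., 2024). We know of no capacity threshold in this literature.

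### 2.2 Notation

We write $\|\cdot\|$, $\|\cdot\|_F$, $\rho$ and $\sigma_{\min}$ for the spectral norm, Frobenius norm, spectral radius and least singular value. Let $O(p,n)=\{W\in\mathbb R^{p\times n}:W^{\mathsf T}W=I\}$, with $p\ge3$. For $0<t<1$ put
$$\alpha(t)=\frac{\arcsin t}{\pi}\in\left(0,\tfrac12\right).$$

### 2.3 Setup

The levels $W_1,\dots,W_m$ are independent and uniform on $O(p,n)$. As in Song et al., the input matrix and both cost matrices are the identity. On level $i$, a policy $K\in\mathbb R^{n\times p}$ plays $KW_is$, so the closed loop is $M_i=A+KW_i$. With a standard Gaussian initial state, the training cost is
$$C_m(K)=\frac1m\sum_{i=1}^m\sum_{j\ge0}\left(\|M_i^j\|_F^2+\|KW_iM_i^j\|_F^2\right).$$
Define the best achievable spectral radius
$$\rho_m(A)=\inf_K\max_{i\le m}\rho(A+KW_i).$$
Some policy has finite cost exactly when $\rho_m(A)<1$. If $m\le p/n$, then $[W_1\cdots W_m]$ almost surely has a left inverse, and the optimal state feedback can be reproduced on every level.

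## 3 Results

### 3.1 Memorization without Inversion

**Theorem 1.** *Let $m\le p-n+1$. Almost surely, for every real $A$ and all real monic polynomials $f_1,\dots,f_m$ of degree $n$, there is a real $K$ such that*
$$\det(z-A-KW_i)=f_i(z)\qquad(i=1,\dots,m).$$
*In particular, $\rho_m(A)=0$.*

### 3.2 The Hard Limit

**Theorem 2.** *For $t,\varepsilon\in(0,1)$ there is a constant $c$ with the following property. Suppose that $c\log^5p\le n\le p/(c\log^4p)$ and*
$$m\ge\frac{(1+\varepsilon)\,p}{1-\alpha(t)}.$$
*Then, with probability at least $1-1/p$, every real $A$ satisfies $\rho_m(A)\ge t\,\sigma_{\min}(A)$.*

For example, let $A$ be $a$ times an orthogonal matrix; Song et al. use $a=0.99$. Let $p\to\infty$ with $\log^5p\ll n\ll p/\log^4p$ and $m/p\to x$. With high probability:

| Levels per spurious coordinate | Best spectral radius $\rho_m(A)$ |
|---|---|
| $x<1$ | $0$ |
| $1<x<2$ | at least $a\sin(\pi/x)-o(1)$ |
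| $x\ge2$ | $a-o(1)$, while $K=0$ gives $a$ |

More generally, if $\sigma_{\min}(A)\ge a>1$, the number of levels that can be stabilized lies between
$$p-n+1\qquad\text{and}\qquad\frac{(1+o(1))\,p}{1-\frac1\pi\arcsin\frac1a}.$$
The limiting ratio of these bounds is less than $2$ for every $a>1$. It equals $6/5$ at $a=2$ and tends to $1$ as $a$ grows.

Theorem 2 is uniform in $A$, so it also applies to the full $(f,g)$-scheme. There a policy $[K_c\ K]$ sees a shared signal $W_cs$ as well, and $A$ is replaced by $A+K_cW_c$.

The proof turns stability into equations. We perturb a closed loop very slightly so as to move its eigenvalues, one at a time, onto a fixed finite grid. This can stop only when the remaining quotient system has a bounded transfer function. A subharmonicity argument shows that, on most levels, such a quotient has dimension at most about $\alpha(t)n$. Each of these levels therefore nearly satisfies $(1-\alpha(t))n$ polynomial equations. A volume estimate shows that $np$ parameters cannot nearly satisfy appreciably more than $np$ of them.

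### 3.3 Is Memorization Affordable?

**Theorem 3.** *For $a>1$ there is a constant $c$ with the following property. Suppose that $J\ge p$, that $c\log^5J\le n\le p/(c\log^4J)$, and that*
$$m\ge c\,\frac pn\log^5J.$$
*Then, with probability at least $1-1/p$, we have $C_m(K)\ge J$ for every $K$ and every $A$ with $\sigma_{\min}(A)\ge a$.*

Thus polynomial cost permits only $O((p/n)\log^5p)$ levels. When $p=n^2$ and $m=\lfloor p/2\rfloor$, the least training cost is finite but is at least $\exp(\Omega(n^{1/5}))$.

## 4 Conclusion

For linear policies and expanding dynamics, the memorization test has two limits:

1. Control at polynomial cost ends near $p/n$ levels, where inversion ends.
2. Control at finite cost ends at order $p$ levels, a further factor of $n$.

We have located the point at which $\rho_m$ leaves zero, but not its exact profile between $p$ and $2p$. We suspect that for scaled orthogonal dynamics it jumps from $0$ to $a$ at $m\sim p$. Theorems 2 and 3 have unoptimized constants and do not cover fixed $n$. Nonlinear policies, and whether gradient descent finds the gains of Theorem 1, are also left open.

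## References

- C. I. Byrnes and B. D. O. Anderson. Output feedback and generic stabilizability. *SIAM J. Control Optim.*, 1984.
- E. M. Chirka. *Complex Analytic Sets*. Kluwer, 1989.
- T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.*, 1965.
- J. Demmel. The probability that a numerical analysis problem is difficult. *Math. Comp.*, 1988.
- M. L. Eaton. *Group Invariance Applications in Statistics*. IMS, 1989.
- B. K. Ghosh and C. I. Byrnes. Simultaneous stabilization and simultaneous pole-placement by nonswitching dynamic compensation. *IEEE Trans. Automat. Control*, 1983.
- B. K. Ghosh and X. A. Wang. On minimal degree simultaneous pole assignment problems. *Linear Algebra Appl.*, 2002.
- J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoret. Comput. Sci.*, 1983.
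- D. Hinrichsen and A. J. Pritchard. Stability radius for structured perturbations and the algebraic Riccati equation. *Systems Control Lett.*, 1986.
- M. Lotz. On the volume of tubular neighborhoods of real algebraic varieties. arXiv:1210.3742, 2012.
- N. Razin, Y. Alexander, E. Cohen-Karlik, R. Giryes, A. Globerson and N. Cohen. Implicit bias of policy gradient in linear quadratic control: extrapolation to unseen initial states. arXiv:2402.07875, 2024.
- X. Song, Y. Jiang, S. Tu, Y. Du and B. Neyshabur. Observational overfitting in reinforcement learning. arXiv:1912.02975, 2019.
- T. Tao and V. Vu. Random matrices: universality of ESDs and the circular law. *Ann. Probab.*, 2010.
- L. F. Toso, K. Fallah, C. Stamouli, G. J. Pappas and J. Anderson. Multitask LQG control: performance and generalization bounds. arXiv:2604.16730, 2026.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
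- M. Vidyasagar and V. D. Blondel. Probabilistic solutions to some NP-hard matrix problems. *Automatica*, 2001.
- X. A. Wang. Grassmannian, central projection, and output feedback pole assignment of linear systems. *IEEE Trans. Automat. Control*, 1996.
- X. Zeng, N. Ozay and M. Sznaier. Benefits of linear dynamic state feedback in co-stabilization. arXiv:2609.23692, 2026.

# Appendix

## A.1 Proof of Theorem 1

Write $W_i=[w_i\ W_i']$, where $w_i$ is the first column. Since $m+n-1\le p$, almost surely $w_1,\dots,w_m$ and the columns of $W_i'$ are linearly independent for each $i$. Let $U$ be a left inverse of $[w_1\cdots w_m]$. This already settles $n=1$, so assume $n\ge2$.

Choose $V\in\mathbb R^{(n-1)\times p}$ generically subject to $Vw_j=0$ for all $j$. Then every $H_i=VW_i'$ is invertible. For $\tau\ne0$ let $T=\operatorname{diag}(1,\tau,\dots,\tau)$, and set
$$K=[\ell_1\cdots\ell_m]\,U+\begin{bmatrix}\tau^{-1}y^{\mathsf T}\\ Z\end{bmatrix}V,\qquad \ell_i=-Ae_1+T\xi_i,$$
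where $\xi_i\in\mathbb R^n$, $y\in\mathbb R^{n-1}$ and $Z\in\mathbb R^{(n-1)\times(n-1)}$.

The matrix $T^{-1}M_iT$ is polynomial in $(\tau,\xi_1,\dots,\xi_m)$. Writing $\xi_i=(\xi_{i1},\xi_i')$, its value at $\tau=0$ is
$$\begin{bmatrix}\xi_{i1}&y^{\mathsf T}H_i\\ \xi_i'&F_i\end{bmatrix},\qquad F_i=B_i+ZH_i,$$
where $B_i$ depends only on $A$, $U$ and $W_i$. Its characteristic polynomial is
$$(z-\xi_{i1})\det(z-F_i)-y^{\mathsf T}H_i\operatorname{adj}(z-F_i)\,\xi_i'.$$

Because the $H_i$ are invertible, a generic choice of $(y,Z)$ makes all the pairs $(y^{\mathsf T}H_i,F_i)$ observable. The entries of $y^{\mathsf T}H_i\operatorname{adj}(z-F_i)$ then form a basis of the polynomials of degree at most $n-2$. So at $\tau=0$, the map from $(\xi_i)$ to the $m$ monic characteristic polynomials is an affine bijection.

Take the preimage of $(f_1,\dots,f_m)$. By the implicit function theorem it continues to a real solution for small $\tau\ne0$. ∎

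## A.2 Tools for Theorems 2 and 3

### A.2.1 Notation and Setting

Fix $t\in(0,1)$ and $\eta\in(0,1/4]$, and write $\alpha=\alpha(t)$. Choose $t<t_1<t_2<1$ with $\alpha(t_2)\le\alpha+\eta/4$. Implied constants depend only on these choices. Throughout A.2 we assume
$$\Lambda\ge p,\qquad c_0\log^2\Lambda\le n\le\frac{p}{c_0\log^4\Lambda},\tag{1}$$
where $c_0=c_0(t,\eta)$ is sufficiently large. Put
$$q=p-2n-1,\qquad\lambda=\log\frac{t_2}{t_1},\qquad\gamma=\frac{\min(\eta\lambda/256,\,1/4)}{\log\Lambda},\qquad\beta=\gamma\sqrt n.$$

Call $(A,K)$ *admissible* if $\|A^{-1}\|\le1$ and $K$ has rank $n$. Factor $K=\sqrt q\,DV^{\mathsf T}$ with $D$ invertible and $V\in O(p,n)$. On a level $W$, the closed loop is
$$M=A+DG,\qquad G=\sqrt q\,V^{\mathsf T}W.$$

For fixed $V$ and uniform $W$, the matrix $G$ has density (Eaton, 1989)
$$(\pi q)^{-n^2/2}\prod_{j=0}^{n-1}\frac{\Gamma((p-j)/2)}{\Gamma((p-n-j)/2)}\;\det\left(I-G^{\mathsf T}G/q\right)^{q/2}$$
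on $\|G\|<\sqrt q$. We need two consequences.

- **(D1)** Each ratio of Gamma functions is at most $(p/2)^{n/2}$. So the density is at most $(p/q)^{n^2/2}\le e^{3n^3/p}$ times the standard Gaussian density.
- **(D2)** The joint density $f$ of independent copies is even. It is log-concave because $\det(I-X^{\mathsf T}X)=\det\left[\begin{smallmatrix}I&X\\X^{\mathsf T}&I\end{smallmatrix}\right]$. On the Euclidean unit ball, $f\ge(1-1/q)^{q/2}f(0)\ge f(0)/e$.

The remaining definitions allow $G$ to be complex. A *quotient* of $M$ of size $k$ is a matrix $P\in\mathbb C^{k\times n}$ with $PP^*=I$ and $PM=M_PP$ for some $M_P$. Its transfer function is
$$N_P(z)=(z-M_P)^{-1}PD.$$
The quotient is *tame* if $\rho(M_P)<t_1$ and $\|N_P(z)\|\le\Lambda$ for $|z|\ge t_1$. The empty quotient counts as tame.

As in proofs of the circular law, we use regularized determinants. Define
$$Y(z)=G+D^{-1}(A-z),\qquad\phi_s(Y)=\tfrac12\log\det(YY^*+s^2),\qquad\nu(Y)=\beta^2\operatorname{tr}(YY^*+\beta^2)^{-1}.$$
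With $\langle\cdot\rangle_r$ denoting the mean over $|z|=r$, let
$$\Psi(G)=\frac1\lambda\Big(\langle\phi_\beta(Y)\rangle_{t_2}-\langle\phi_\beta(Y)\rangle_{t_1}+16\log\Lambda\,\langle\nu(Y)\rangle_{t_1}\Big).$$
The vector of singular values is $1$-Lipschitz in the Frobenius norm. Hence $\phi_\beta$, $\nu$ and $\Psi$ are Lipschitz with constants $1/(2\gamma)$, $1/\gamma$ and $O(\log^2\Lambda)$, uniformly in $A$ and $D$.

### A.2.2 Rounding the Eigenvalues

**Proposition 1.** *There is a set $\mathcal Z\subset\mathbb C$ of size $O(n^4)$, depending only on $n,t,t_1$, with the following property. If $\rho(A+DG)\le t$, there is a complex $G'$ with $\|G'-G\|_F\le2n/\Lambda$ such that $A+DG'$ has a tame quotient $P$, and all its eigenvalues on $\ker P$ lie in $\mathcal Z$.*

*Proof.* Let $h=(t_1-t)/(2n)$. Form $\mathcal Z$ by placing points at arc spacing at most $h^2/(16n)$ on each circle of radius $t+(2j+1)h$, for $0\le j<n$.

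Start from $P=I$. After $j$ steps we will have a quotient of size $n-j$ with $\rho(M_P)\le s:=t+2jh$, and the eigenvalues on $\ker P$ will lie in $\mathcal Z$. If $j=n$, stop. Otherwise put $r=s+h$ and $\mu=\max_{|z|=r}\|N_P(z)\|$. If $\mu\le\Lambda$, the quotient is tame by the maximum principle, and again we stop.

Suppose $\mu>\Lambda$. Consider the Blaschke product
$$B(z)=\prod_\zeta\frac{r(z-\zeta)}{r^2-\bar\zeta z}$$
over the eigenvalues of $M_P$. The function $BN_P$ is analytic on $|z|\le r$ and has norm at most $\mu$ there. Let $u=h/(4n)$. For $r-u\le|z|\le r$, each factor of $B$ has modulus at least
$$\frac{r(|z|-s)}{r^2-s|z|}\ge\frac{h-u}{h+u}\ge1-\frac1{2n}.$$
Thus $\|N_P\|\le2\mu$ on $|z|\ge r-u$. Cauchy's estimate gives $\|N_P'\|\le8n\mu/h$ on $|z|=r$. So some $z_0\in\mathcal Z$ on this circle has
$$\sigma:=\|N_P(z_0)\|\ge(1-h/2)\mu.$$
On the other hand, the maximum principle for $zN_P(z)$ gives
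$$\|N_P(z)\|\le\frac{r\mu}{r+h}\le(1-h)\mu<\sigma\qquad(|z|\ge r+h).\tag{2}$$

We now use the extremal rank-one perturbation from the theory of stability radii (Hinrichsen and Pritchard, 1986). Take unit vectors with $N_P(z_0)y=\sigma x$, and add $yx^*P/\sigma$ to $G$. This change has Frobenius norm at most $2/\Lambda$ and vanishes on $\ker P$. The characteristic polynomial of the quotient becomes
$$\det(z-M_P)\,\big(1-x^*N_P(z)y/\sigma\big).$$
It vanishes at $z_0$, and by (2) it has no zero with $|z|\ge s+2h$. Passing to the quotient by an eigenvector for $z_0$ completes the step. There are at most $n$ steps. ∎

### A.2.3 The Size of a Tame Quotient

**Proposition 2.** *Suppose $\|A^{-1}\|\le1$ and $\|G\|\le\Lambda$. If $A+DG$ has a tame quotient of size $k\ge1$, then $k\le\Psi(G)$.*

*Proof.* We first find a feedback of polynomial size that expels the spectrum of $M_P$ from $|z|\le t_2$.

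Cauchy's formula gives $\|M_P^jPD\|\le t_1^{j+1}\Lambda$ for $j\ge0$. Iterating the identity $PM^j=PM^{j+1}A^{-1}-M_P^jPDGA^{-1}$ yields
$$PM=-\sum_{j\ge1}M_P^jPDGA^{-j}.$$
Hence $\|M_P\|\le\Lambda^2/(1-t_1)\le\Lambda^3$.

Let $Q_0=PA^{-1}P^*$. Obtain $Q$ from $Q_0$ by raising every singular value below $\Lambda^{-4}$ to $\Lambda^{-4}$, so that $\|Q\|\le1$. Set
$$L=GA^{-1}P^*Q^{-1},\qquad\widetilde M=M_P-PDL.$$
Then $\|L\|\le\Lambda^5$. Since $M_PQ_0=I+PDGA^{-1}P^*$, we have
$$(\widetilde M-z)Q=I+M_P(Q-Q_0)-zQ.$$
For $|z|\le t_2$ it follows that $\|(\widetilde M-z)^{-1}\|\le(1-t_2-1/\Lambda)^{-1}\le\Lambda$.

Now let $\Theta=I+LN_P$. Then
$$\Theta^{-1}=I-L(z-\widetilde M)^{-1}PD,\qquad\det\Theta=\frac{\det(z-\widetilde M)}{\det(z-M_P)}.$$
So for $t_1\le r=|z|\le t_2$,
$$\|\Theta^{\pm1}\|\le\Lambda^8,\qquad\langle\log|\det\Theta|\rangle_r=\log|\det\widetilde M|-k\log r.\tag{3}$$
Because $N_PY=-P$, we have $\Theta Y=Y-LP$. With $s=\beta\Lambda^{-8}$, the norm bounds in (3) give
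$$\phi_{\beta\Lambda^{-16}}(Y)\le\phi_s(Y-LP)-\log|\det\Theta|\le\phi_\beta(Y).\tag{4}$$

By the Cauchy–Binet formula, $2\phi_s(Y-LP)$ is the logarithm of a sum of squared moduli of polynomials in $z$. It is therefore subharmonic, and its circular mean is nondecreasing. Use the left side of (4) at radius $t_1$ and the right side at radius $t_2$. Together with (3), this gives
$$k\lambda\le\langle\phi_\beta(Y)\rangle_{t_2}-\langle\phi_{\beta\Lambda^{-16}}(Y)\rangle_{t_1}.$$

Finally, for a singular value $\sigma$ of $Y$, put $x=\beta^2/(\sigma^2+\beta^2)$. For $\theta>0$, the weighted AM–GM inequality gives
$$\frac{\sigma^2+\theta^2\beta^2}{\sigma^2+\beta^2}=1-x+x\theta^2\ge\theta^{2x}.$$
Taking $\theta=\Lambda^{-16}$ shows that $\phi_{\beta\Lambda^{-16}}\ge\phi_\beta-16\nu\log\Lambda$, which finishes the proof. ∎

### A.2.4 Typical Levels

**Proposition 3.** *Fix an invertible $D$ and a matrix $A$ with $\|A^{-1}\|\le1$. For a real standard Gaussian matrix $G$, we have $\mathbb E\Psi(G)\le(\alpha+\eta/2)n$.*

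*Proof.* We first bound $\mathbb E\nu$. Delete $\ell=\lceil\gamma n\rceil+1$ rows of $Y(z)$. Conditionally on the other remaining rows, the distance of a remaining row from their span has the form $\|\Pi(g+v)\|$. Here $g$ is a real standard Gaussian vector, $v$ is fixed, and $\Pi$ is a complex orthogonal projection of rank at least $\ell+1$.

The eigenvalues $\mu_j$ of the entrywise real part of $\Pi$ lie in $[0,1]$ and sum to at least $\ell+1$. The shift $v$ can only lower the Laplace transform of the squared distance. Hence
$$\mathbb E\,\mathrm{dist}^{-2}\le\int_0^\infty\prod_j(1+2u\mu_j)^{-1/2}\,du\le\int_0^\infty(1+2u)^{-(\ell+1)/2}\,du=\frac1{\ell-1}.$$
For a matrix of full row rank, the sum of these inverse squared distances equals the sum of the inverse squared singular values (Tao and Vu, 2010). By interlacing,
$$\mathbb E\nu\le\ell+\frac{\beta^2n}{\ell-1}\le2\gamma n+2.\tag{5}$$

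Next put $S(z)=D^{-1}(A-z)$ and $U(z)=\frac12\log\mathbb E\det(YY^*+\beta^2)$. An $L$-Lipschitz function $F$ of a standard Gaussian satisfies $\mathbb Ee^{s(F-\mathbb EF)}\le e^{s^2L^2/2}$. Together with Jensen's inequality, this gives
$$U-\frac1{4\gamma^2}\le\mathbb E\phi_\beta(Y)\le U.\tag{6}$$

Expand $\det(YY^*+\beta^2)$ in squared moduli of minors of $Y=G+S$, and expand those minors in minors of $G$. Distinct minors of $G$ are orthogonal in $L^2$, with second moments that depend only on their size. Therefore
$$e^{2U(z)}=\sum_{j=0}^n b_j\,\|\wedge^jS(z)\|_F^2,$$
with coefficients $b_j\ge0$ that do not depend on $S$.

We have $S(e^\tau z)=S(z)(I+\tau X+O(\tau^2))$, where $X=-z(A-z)^{-1}$. Also $\|\wedge^jT\|\le\prod_i\max(1,\sigma_i(T))$ for every $T$. Writing $X_H$ for the Hermitian part of $X$, we obtain
$$r\,\partial_rU\le\operatorname{tr}(X_H)_+.$$

Since $A^{-1}$ is a contraction, the Sz.-Nagy dilation theorem gives a positive matrix-valued measure $\mathcal E$ on the unit circle with $A^{-j}=\int\omega^j\,d\mathcal E(\omega)$ for all $j\ge0$. Thus
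$$\operatorname{tr}(X_H)_+\le\int\Big(\operatorname{Re}\frac{-z\omega}{1-z\omega}\Big)_+\,d\operatorname{tr}\mathcal E(\omega).$$
For $w=re^{i\varphi}$, the function $\operatorname{Re}(-w/(1-w))$ is the $\varphi$-derivative of $\arg(1-w)$. The positive variation of this argument over one turn is $2\arcsin r$. Averaging over $\arg z$ gives $r\,\partial_r\langle U\rangle_r\le n\alpha(r)$, and so
$$\langle U\rangle_{t_2}-\langle U\rangle_{t_1}\le\lambda n\,\alpha(t_2).$$
Combining this with (5), (6) and (1),
$$\mathbb E\Psi\le\Big(\alpha+\frac\eta4+\frac\eta8\Big)n+O(\log^2\Lambda)\le\Big(\alpha+\frac\eta2\Big)n.\qquad∎$$

Call level $i$ *regular* for an admissible pair if $G_i=\sqrt q\,V^{\mathsf T}W_i$ satisfies $\Psi(G_i)\le(\alpha+\eta)n$.

**Proposition 4.** *Suppose $m\ge c_0(p/n)\log^5\Lambda$. With probability at least $1-e^{-p}$, every admissible pair has at least $(1-\eta)m$ regular levels.*

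*Proof.* For a fixed pair, Proposition 3, Gaussian concentration, (D1) and (1) give
$$\mathbb P\big(\Psi(G_i)>(\alpha+3\eta/4)n\big)\le e^{3n^3/p-\Omega(n^2/\log^4\Lambda)}\le e^{-\Omega(n^2/\log^4\Lambda)}.\tag{7}$$

The admissible pairs form an unbounded set, so we change coordinates before taking a net. Put
$$K_0=(I+A^{-1}KK^{\mathsf T}A^{-\mathsf T})^{-1/2},\qquad K_1=K_0A^{-1}K.$$
Then $K_0K_0^{\mathsf T}+K_1K_1^{\mathsf T}=I$. For a level $W$, define
$$Z=K_0(I-zA^{-1})+K_1W,\qquad H=ZZ^*+\frac{\beta^2}{q}K_1K_1^{\mathsf T}.$$
With $R=K_0A^{-1}D$ we have $H=R(YY^*+\beta^2)R^{\mathsf T}$. Therefore
$$\phi_\beta(Y)=\tfrac12\log\det H-\log|\det R|,\qquad\nu(Y)=\frac{\beta^2}q\operatorname{tr}(H^{-1}K_1K_1^{\mathsf T}).$$
The term $\log|\det R|$ cancels in $\Psi$. So $\Psi$ depends only on $W$ and the bounded triple $(K_0,K_1,A^{-1})$.

For $|z|\le t_2$ and every vector $x$,
$$(1-t_2)\|x^*K_0\|\le\|x^*Z\|+\|x^*K_1\|.$$
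Since $1/p\le\beta^2/q\le1$, this implies $H\succeq\Omega(1/p)I$. Two triples at distance $\delta$ thus give values of $\Psi$ that differ by $O(np^2\delta\log\Lambda)=O(p^4\delta)$.

Take a $p^{-5}$-net within the set of triples. It has size $e^{O(np\log p)}$. By (7) and independence, the probability that some net point has more than $\eta m$ levels with $\Psi>(\alpha+3\eta/4)n$ is at most
$$e^{O(np\log p)}\,2^m\,e^{-\Omega(mn^2/\log^4\Lambda)}\le e^{-p}.$$
Outside this event, the claim follows by approximation. ∎

### A.2.5 Real Points near a Complex Variety

The rounded matrices are complex, while the levels are real. We therefore need a variant of the tube estimates of Demmel (1988) and Lotz (2012).

We use two classical facts about a complex variety of pure dimension $\ell$ (Chirka, 1989). Lelong's inequality says that its $2\ell$-volume in a ball of radius $r$ centered on it is at least $\omega r^{2\ell}$, where $\omega$ is the volume of the unit ball of $\mathbb C^\ell$. Wirtinger's formula says that the volume of any piece of it is the sum of the volumes, counted with multiplicity, of its projections to the coordinate $\ell$-planes.

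**Proposition 5.** *Let $X\in\mathbb R^d$ have an even log-concave density $f$ with $f\ge f(0)/e$ on the unit ball. Let $\mathcal V\subset\mathbb C^d$ be an irreducible variety of codimension $\kappa\ge1$. Then*
$$\mathbb P\big(\operatorname{dist}(X,\mathcal V)\le\delta\big)\le e^4\deg\mathcal V\,\big((d+1)^4\delta\big)^\kappa.$$

*Proof.* Put $\ell=d-\kappa$ and $\tau=1/(d+1)$. For a set $I$ of $\ell$ coordinates, let $f_I(x_I)$ be the supremum of $f$ over the other coordinates.

If $y$ is supported off $I$ and $\|y\|_\infty\le d^{-1/2}$, log-concavity gives $f((1-\tau)x+\tau y)\ge f(x)/e$. So the marginal density at $(1-\tau)x_I$ is at least $e^{-1}(2\tau/\sqrt d)^\kappa f_I(x_I)$. Integrating over $x_I$ gives
$$\int f_I\le e^2\big((d+1)\sqrt d/2\big)^\kappa.\tag{8}$$

Let $R=(d+1)\delta$, and let $v(x)$ be the volume of $\mathcal V$ in the ball of radius $R$ about $x$. If $\operatorname{dist}(x,\mathcal V)\le\delta$, Lelong's inequality gives
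$$v(x)\ge\omega(d\delta)^{2\ell}\ge e^{-2}\omega R^{2\ell}.$$
For each $z\in\mathbb C^d$,
$$\int f(x)\mathbf 1_{\|x-z\|\le R}\,dx\le(2R)^\kappa\int f_I(x_I)\mathbf 1_{\|x_I-z_I\|\le R}\,dx_I.$$
Integrate over $z\in\mathcal V$ using Wirtinger's formula. Almost every fiber of a coordinate projection has at most $\deg\mathcal V$ points, so
$$\mathbb Ev(X)\le\deg\mathcal V\,(2R)^\kappa\,\omega R^{2\ell}\sum_I\int f_I.$$
There are at most $d^\kappa$ sets $I$. Markov's inequality and (8) finish the proof. ∎

## A.3 Proof of Theorem 2

Adding levels can only increase $\rho_m$. We may therefore take $m=\lceil(1+\varepsilon)p/(1-\alpha)\rceil\le5p$. Choose $\eta$ so small that
$$m'=\lceil(1-\eta)m\rceil\quad\text{and}\quad u=\lceil(1-\alpha-2\eta)n\rceil$$
satisfy $m'u\ge(1+\varepsilon/2)np$. Let $\Lambda=p^b$, where $b=b(t,\varepsilon)\ge14$ is fixed below. For $c$ large in terms of $b$, condition (1) and the hypothesis of Proposition 4 hold, and $n\le\varepsilon p/8$.

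Suppose that the event of Proposition 4 occurs and that $\rho_m(A)<t\,\sigma_{\min}(A)$ for some $A$. After rescaling and slightly perturbing $K$, we have an admissible pair with $\rho(M_i)<t$ on every level.

Take a set $I$ of $m'$ regular levels, and apply Proposition 1 to each. The resulting matrices satisfy $\|G_i'\|\le\sqrt p+1\le\Lambda$. By the Lipschitz bound they also satisfy $\Psi(G_i')\le(\alpha+2\eta)n$. By Proposition 2, at least $u$ eigenvalues of each $A+DG_i'$ lie in $\mathcal Z$. Hence there are monic polynomials $g_i$ of degree $u$, with roots in $\mathcal Z$, such that
$$g_i(z)\ \text{ divides }\ \det(z-A-DG_i')\qquad(i\in I).\tag{9}$$

Fix $I$ and $(g_i)$, and regard $A$, $D$ and the $G_i'$ as complex unknowns. Then (9) consists of $m'u$ equations of degree at most $2n$.

The matrices with a given characteristic polynomial form finitely many conjugacy classes, each of dimension at most $n^2-n$. So for fixed $A$ and invertible $D$, each $G_i'$ ranges over a set of dimension at most $n^2-u$. The solutions of (9) with $D$ invertible thus have dimension at most $2n^2+m'(n^2-u)$.

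Project away $A$ and $D$. We use Bézout's inequality and the fact that linear projections do not increase degree (Heintz, 1983). They show that $(G_i')_{i\in I}$ lies in a variety $\mathcal X$, determined by $I$ and $(g_i)$, whose components have total degree at most $(2n)^{mn}$. Each component has codimension at least
$$m'u-2n^2\ge(1+\varepsilon/4)np.$$

Next fix a $1/\Lambda$-net of $O(p,n)$ in spectral norm, of size at most $(3\Lambda)^{np}$. Let $\widehat V$ be a net point nearest to $V$. The tuple $(\sqrt q\,\widehat V^{\mathsf T}W_i)_{i\in I}$ lies within
$$\sqrt m\,(2n+\sqrt{pn})/\Lambda\le p^2/\Lambda$$
of $\mathcal X$. Its ambient dimension $d=m'n^2$ satisfies $d+1\le p^3$. For fixed $\widehat V$, $I$ and $(g_i)$, Proposition 5 and (D2) bound the probability of this by
$$e^4(2n)^{mn}\,(p^{14}/\Lambda)^{(1+\varepsilon/4)np}.$$

There are at most $(3\Lambda)^{np}\,2^m\,|\mathcal Z|^{mn}$ choices of $\widehat V$, $I$ and $(g_i)$. The union bound is therefore
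$$p^{O(np)}\,\Lambda^{-\varepsilon np/4},$$
with an implied constant that does not depend on $b$. Choose $b$ so that this is at most $e^{-p}$. The total failure probability is at most $2e^{-p}\le1/p$. ∎

## A.4 Proof of Theorem 3

Take $t=1/a$, $\eta=1/4$ and $\Lambda=J^2$. For large $c$, Proposition 4 applies.

The matrices $W_iW_i^{\mathsf T}$ are independent projections with mean $(n/p)I$. By the matrix Chernoff bound (Tropp, 2012),
$$\frac1m\sum_iW_iW_i^{\mathsf T}\succeq\frac n{2p}I\tag{10}$$
except with probability $pe^{-mn/(8p)}\le1/(2p)$. So (10) and the event of Proposition 4 hold together with probability at least $1-1/p$.

On this event, suppose that $\sigma_{\min}(A)\ge a$ and $C_m(K)<J$. By continuity we may assume that $K$ has rank $n$, so that $(A/a,K/a)$ is admissible. The $j=0$ term of the cost and (10) give $\|K\|_F^2\le2pJ$. The factor $D$ of this pair thus has $\|D\|\le\sqrt{2pJ}$.

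More than half of the levels have cost below $2J$, and at least three quarters are regular. Choose a level $i$ with both properties. Its rescaled closed loop $M=M_i/a$ satisfies $\|M^j\|\le\sqrt{2J}\,t^j$ for all $j$. For $|z|\ge t_1$ it follows that
$$\|(z-M)^{-1}D\|\le\frac{2J\sqrt p}{t_1-t}\le J^2.$$
So $P=I$ is a tame quotient of size $n$. Proposition 2 gives $n\le\Psi(G_i)\le(\alpha+1/4)n<n$, a contradiction. ∎
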